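# SMOOTHED ANALYSIS OF NEWTON'S METHOD FOR NONLINEAR EQUATIONS AND NONMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth system of $n$ equations in $n$ unknowns or, more generally, a smooth variational inequality whose constraints satisfy a uniform linear independence condition. No monotonicity, symmetry or algebraic structure is assumed. A small random affine mapping is added to the operator. We prove that, with probability at least $1-p$, the perturbed problem either has no solution in a given compact set, or has a solution near that set whose condition number is polynomial in the dimensions, the bounds on the data and the inverse of the noise level. The degree of the polynomial depends only on $p$. This solution is semi-stable and hemi-stable, and Newton's method converges to it quadratically from a ball of inverse polynomial radius. Examples show that other solutions of the same problem may be exponentially ill conditioned, and that perturbing the right-hand side alone is not enough. We apply the result to variational inequalities on balls, cubes and products of simplices, and to Nash equilibria of convex games on intervals.

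**Running head:** Smoothed analysis of Newton's method

**Key words:** Variational inequalities, Newton's method, semi-stability, smoothed analysis, condition number.

**AMS subject classification:** Primary 90C33, secondary 65H10, 65K15, 60D05.

## 1. Introduction

This paper studies the size of the region in which Newton's method converges quadratically. For variational inequalities, local convergence was proved by Josephy [12] under the strong regularity of Robinson [14]. Bonnans [4] showed that two weaker properties of the solution, semi-stability and hemi-stability, are sufficient. These theorems assume that a solution with the required property is given, and their radius of convergence depends on its stability constants. They leave open whether a problem should be expected to have such a solution, with constants of reasonable size.

The classical answer is qualitative. By Sard's theorem, almost all perturbations of a smooth enough problem have only nondegenerate solutions (see Spingarn and Rockafellar [18] and Drusvyatskiy, Ioffe and Lewis [8] for optimization, and Harsanyi [10] for games). The quantitative Sard theorem of Yomdin [19] gives constants, but they deteriorate exponentially with the dimension.

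Polynomial bounds are the aim of smoothed analysis (Spielman and Teng [17]; see Cortild and Cartis [7] for recent work in continuous optimization). They are known for linear equations (Sankar, Spielman and Teng [15]) and linear programs (Dunagan, Spielman and Teng [9]). They are also known for a typical zero of a complex polynomial system with all coefficients random (Shub and Smale [16], Beltrán and Pardo [3], Bürgisser and Cucker [5]). There one uses the fact that almost all systems have the same number of zeros. For general real problems the number of solutions may vary by exponential factors, so an expected count of well conditioned solutions does not show that one is likely to exist. The closest work in our setting is by Attias, Dagan, Daskalakis, Yao and Zampetakis [1]. They add a Gaussian affine mapping to a smooth variational inequality and analyse a homotopy method, with a bound exponential in the dimension.

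We prove that, for each fixed failure probability, a solvable problem perturbed in this way has at least one polynomially well conditioned solution. The operator is any mapping with a Lipschitz derivative. The constraints, if there are any, are smooth and their nearly active gradients are uniformly independent. To our knowledge no polynomial bound was known in this generality, even for equations. The theorem does not say how to find a starting point close to the good solution.

The proof does not count solutions. From a bad parameter and one of its solutions $x$, we add a small random affine mapping that vanishes at $x$. This keeps $x$ a solution and repairs its Jacobian; fixing a zero and drawing the rest of the system at random is an idea used in [3, 16]. The difficulty is that different bad parameters might all be sent into the same small set. We exclude this by an $L^2$ estimate in the spirit of Córdoba's bound for the Kakeya maximal function [6]. Averaging over the size of the step makes its constant independent of the dimension. A separate argument treats the complementarity conditions one at a time. It is related to the shifts of multipliers and slacks used for linear programs by Bach and Huiberts [2].

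Section 2 states the results and gives the two examples. Sections 3 and 4 contain the proof, and Section 5 the applications.

## 2. Regular solutions and Newton's method

Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, let $g:\mathbb R^n\to\mathbb R^m$ be $C^2$, and let $I,J$ be a partition of $\{1,\dots,m\}$. Put
$$K:=\{x:\ g_I(x)\le 0,\ g_J(x)=0\}.$$
The parameter is $\theta=(G,b)\in\Theta:=\mathbb R^{n\times n}\times\mathbb R^n$. We study the system
$$F(x)+Gx+b+g'(x)^T\lambda=0,\qquad x\in K,\qquad \lambda_I\ge0,\qquad \lambda_ig_i(x)=0\quad(i\in I).\tag{2.1}$$
For $m=0$ it is a nonlinear equation. If $K$ is convex and the active gradients are independent, it expresses the variational inequality on $K$ for the operator $F(x)+Gx+b$.

As in [4, Section 5], we write (2.1) in the form $\varphi_\theta(z)+N(z)\ni0$. Here $z=(x,\lambda)$, $N(z)$ is the normal cone to $\{(x,\lambda):\lambda_I\ge0\}$, and
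$$\varphi_\theta(z):=\big(F(x)+Gx+b+g'(x)^T\lambda,\ -g(x)\big).$$
Set $H(x,\lambda):=F'(x)+\sum_i\lambda_i\nabla^2g_i(x)$. For an index set $A\supset J$ define
$$\Phi_{\theta,A}(x,\lambda_A):=\begin{pmatrix}F(x)+Gx+b+g_A'(x)^T\lambda_A\\-g_A(x)\end{pmatrix},\qquad
\Phi'_{\theta,A}=\begin{pmatrix}H(x,\lambda)+G&g_A'(x)^T\\-g'_A(x)&0\end{pmatrix}.$$
We identify $\lambda_A$ with its extension by zero. Vectors and elements of $\Theta$ carry the Euclidean norm, and derivatives carry the operator norm.

We fix a compact set $D\subset\mathbb R^n$, a noise level $\sigma$ and a number $L\ge20$. Let $U:=\{x:\operatorname{dist}(x,D)<1/L\}$. Our hypotheses are the following.

**(H1)** We have $n,m\le L$. On $U$, the norms of $x$, $F(x)$, $F'(x)$, $g'(x)$ and $g''(x)$ are at most $L$, and $F'$, $g''$ are $L$-Lipschitz.

**(H2)** If $x\in D\cap K$ and $A=\{i:|g_i(x)|\le1/L\}$, then $\|g_A'(x)^T\eta\|\ge\|\eta\|/L$ for all $\eta$.

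**(H3)** We have $1/L\le\sigma\le1$. The entries of $G$ and $b$ are independent, and either all have law $\mathcal N(0,\sigma^2)$ or all are uniform on $[0,\sigma]$.

Hypothesis (H2) involves only the constraints, and is void for equations.

**DEFINITION 2.1.** *Let $(x,\lambda)$ solve (2.1), with active set $A:=\{i:g_i(x)=0\}$. This solution is $\kappa$-regular if*
$$\|\lambda\|\le\kappa,\qquad \|\Phi'_{\theta,A}(x,\lambda)^{-1}\|\le\kappa,\qquad \lambda_i\ge1/\kappa\ \ (i\in A\cap I),\qquad g_i(x)\le-1/\kappa\ \ (i\notin A).$$

For an equation this means $\|(F'(x)+G)^{-1}\|\le\kappa$. Our main result is proved in Section 4.

**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Assume (H1)–(H3), let $p\in(0,1/2]$, and put*
$$\kappa:=L^{p^{-C}}.\tag{2.2}$$
*Then, with probability at least $1-p$, either (2.1) has no solution with $x\in D$, or it has a $\kappa$-regular solution with $\operatorname{dist}(x,D)\le1/(2L)$.*

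We now translate this into a statement about Newton's method.

**Algorithm 1.**

0) Take a starting point $z^0$ and set $k\leftarrow0$.

1) Let $z^{k+1}$ be the solution nearest to $z^k$ of
$$\varphi_\theta(z^k)+\varphi_\theta'(z^k)(z-z^k)+N(z)\ni0.$$
Increase $k$ by one and repeat.

The next proposition is the standard local analysis with explicit constants. Parts (i) and (ii) are quantitative forms of the semi-stability and hemi-stability of [4].

**PROPOSITION 2.1.** *Assume (H1). Let $\bar z=(\bar x,\bar\lambda)$ be a $\kappa$-regular solution, with $\kappa\ge L$ and $\operatorname{dist}(\bar x,D)\le1/(2L)$. Put $\varepsilon:=\kappa^{-4}$ and $\varphi:=\varphi_\theta$.*

*(i) If $\varphi(z)+N(z)\ni\delta$ and $\|z-\bar z\|\le\varepsilon$, then $\|z-\bar z\|\le2\kappa\|\delta\|$.*

*(ii) If $\|\hat z-\bar z\|\le\varepsilon$ and $\|M-\varphi'(\bar z)\|\le2\kappa^{-2}$, then $\varphi(\hat z)+M(z-\hat z)+N(z)\ni0$ has exactly one solution with $\|z-\bar z\|\le3\varepsilon$. It satisfies*
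$$\|z-\bar z\|\le2\kappa\big(\|M-\varphi'(\hat z)\|+\kappa^2\|\hat z-\bar z\|\big)\|\hat z-\bar z\|\le\tfrac12\|\hat z-\bar z\|.\tag{2.3}$$

*(iii) If $\|z^0-\bar z\|\le\varepsilon$, then Algorithm 1 is well defined and $\|z^{k+1}-\bar z\|\le2\kappa^3\|z^k-\bar z\|^2$ for all $k$.*

*Proof.* On the ball of radius $3\varepsilon$ about $\bar z$, the mapping $\varphi'$ has Lipschitz constant at most $L(\kappa+4)\le2\kappa^2$. Let $A$ be the active set at $\bar z$. In this ball, $\lambda_i>0$ for $i\in A\cap I$.

(i) We may assume $\|\delta\|\le\varepsilon$. For $i\notin A$ we have $-g_i(x)\ge1/\kappa-L\varepsilon>\|\delta\|$, hence $\lambda_i=0$. Therefore $\|\Phi_{\theta,A}(z)\|\le\|\delta\|$, and Taylor's formula gives
$$\|z-\bar z\|\le\kappa\big(\|\delta\|+\kappa^2\|z-\bar z\|^2\big).$$
Since $\kappa^3\varepsilon\le1/2$, (i) follows.

(ii) In the ball, the components of $\varphi(\hat z)+M(z-\hat z)$ that correspond to constraints $i\notin A$ are at least $1/\kappa-L\varepsilon-4(L+1)\varepsilon>0$. So a point of the ball is a solution iff $\lambda_i=0$ for $i\notin A$ and the remaining components vanish. This is a square linear system in $(x,\lambda_A)$. Its matrix is within $2\kappa^{-2}$ of $\Phi'_{\theta,A}(\bar z)$, so its inverse has norm at most $2\kappa$. Evaluating the residual at $\bar z$ gives the first inequality in (2.3). The second follows from $\|M-\varphi'(\hat z)\|\le4\kappa^{-2}$ and $\kappa\ge20$. In particular the solution of the linear system lies in the ball.

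(iii) Apply (ii) inductively with $\hat z=z^k$ and $M=\varphi'(z^k)$. The solution found is within $3\varepsilon/2$ of $z^k$, and any other is farther than $2\varepsilon$. □

Theorem 2.1 and Proposition 2.1 give

**THEOREM 2.2.** *(Smoothed analysis of Newton's method.) Assume (H1)–(H3), let $p\in(0,1/2]$, and define $\kappa$ by (2.2). With probability at least $1-p$, if (2.1) has a solution with $x\in D$, then it has a semi-stable and hemi-stable solution $\bar z$ such that Algorithm 1 converges quadratically to $\bar z$ whenever $\|z^0-\bar z\|\le\kappa^{-4}$. For such starting points, $\|z^k-\bar z\|\le2^{-2^k}$.*

**REMARK 2.1.** *(The matrix $G$ is needed.)* Take $G=0$, $m=0$, $n=2k$, and identify $\mathbb R^n$ with $\mathbb C^k$. Let $\chi:\mathbb C\to\mathbb C$ be smooth, compactly supported, and equal to $\zeta^2/|\zeta|^2$ for $1/2\le|\zeta|\le2$. Put
$$F_1(x)=x_1-1,\qquad F_{j+1}(x)=x_{j+1}-\chi(x_j).$$
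Suppose that $|b_j|\le1/4$ for all $j$, which has probability tending to one if $\sigma=1/n$. The equation $F(x)+b=0$ has a unique solution, and $3/4\le|x_j|\le5/4$.

A variation of $x_j$ with tangential component $\alpha$ produces a variation of $x_{j+1}$ of length $2|\alpha|/|x_j|$, orthogonal to $\chi(x_j)$. The sine of the angle between $\chi(x_j)$ and $x_{j+1}$ is at most $1/4$. So the tangential component grows at each step by a factor at least $\frac85\cdot\frac{\sqrt{15}}4>\frac32$. Hence $\|F'(x)^{-1}\|\ge(3/2)^{k-1}$ at the only solution, although (H1) holds with $L=O(n)$.

**REMARK 2.2.** *(The conclusion cannot hold for all solutions.)* Take $K=[-1,1]^n$, $F_i(x)=-x_i$ for $i<n$, $F_n(x)=-(x_n+1)$, and Gaussian noise with $\sigma=n^{-2}$. With probability tending to one, $|G_{nn}|\le1/2$ and $\|Gx+b\|_\infty\le1/2$ on $K$.

For $s\in\{-1,1\}^{n-1}$ let $Z_s$ be the last component of $G(s,-1)+b$. If
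$$0<Z_s\le2^{-n/2}\sigma\sqrt{n+1},\tag{2.4}$$
then $(s,-1)$ and $(s,-1+Z_s/(1-G_{nn}))$ are two exponentially close solutions, with exponentially close multipliers.

The number $S$ of vectors $s$ satisfying (2.4) is estimated by the second moment method, as for number partitioning [13]. First, $\mathbb ES\sim2^{n/2-1}/\sqrt{2\pi}$. For $s\ne s'$, the correlation of $Z_s$ and $Z_{s'}$ is $\varrho=(\langle s,s'\rangle+2)/(n+1)$, and the joint density of the normalized pair is at most $(2\pi)^{-1}(1-\varrho^2)^{-1/2}$. The factor $(1-\varrho^2)^{-1/2}$ is at most $\sqrt n$, and by Hoeffding's inequality its mean over pairs tends to one. Thus $\mathbb ES^2\sim(\mathbb ES)^2$ and $\mathbb P(S>0)\to1$. By Proposition 2.1(i), some solution is then $\kappa$-regular only for exponentially large $\kappa$.

**REMARK 2.3.** The bound (2.2) is polynomial in $L$ for each fixed $p$, but not in $1/p$. We do not know whether a bound polynomial in both holds, and we have not optimized $C$. Note also that $G$ is not symmetric. Even if $F$ is a gradient, (2.1) is in general not the optimality system of a nonlinear program.

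## 3. Three measure estimates

We write $|X|$ for Lebesgue measure in $\mathbb R^n$ and $\operatorname{vol}$ for Lebesgue measure in $\Theta$. The sections of $W\subset\Theta$ are $W_G:=\{b:(G,b)\in W\}$. The notation $u\lesssim v$ means that $u\le L^cv$ for an absolute constant $c$. Throughout, $n\le L$.

Given $h\in(0,1)$, we use three independent auxiliary random variables:

- a number $t\in[h^2,h]$, with law $dt/(t\log(1/h))$;
- an $n\times n$ matrix $\Gamma$ with independent standard Gaussian entries;
- a standard Gaussian vector $\xi\in\mathbb R^n$.

For a point $x$, define the random step
$$T_x(G,b):=(G+t\Gamma,\ b-t\Gamma x+th^9\xi).\tag{3.1}$$
It changes the Jacobian by $t\Gamma$, but changes the value of the operator at $x$ only by $th^9\xi$.

The first lemma shows that this step cannot compress volume by more than a constant factor, however $x$ depends on $b$. It also allows a small preliminary displacement from $b_0$ to $b_1$.

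**LEMMA 3.1.** *Let $h\le1/(16L^2)$ and let $X\subset\mathbb R^n$ have finite measure. Let $\mu=\sum_P\mu_P$ be a countable sum of measures on triples $(b_0,b_1,x)$ with $\|x\|\le L$. Assume that*

*(a) the $b_0$-marginal of $\mu$ is Lebesgue measure on $X$;*

*(b) the $b_1$-marginal of each $\mu_P$ has a density $f_P\le3$;*

*(c) almost everywhere, $\|b_1-b_0\|\le\sqrt n\,h^6$, and $\|x-x'\|\ge h^3/(8n)$ for triples taken from two different measures $\mu_P$.*

*Let $G$ be a matrix and $W\subset\Theta$ a Borel set such that $\mathbb P(T_x(G,b_1)\in W)\ge1/2$ for $\mu$-almost every triple. Then*
$$\mathbb E\,|W_{G+t\Gamma}|\ge|X|/264.$$

*Proof.* Let $\psi_s$ be the density of $\mathcal N(0,s^2\mathrm{Id})$ on $\mathbb R^n$. For fixed $t$ and $\Gamma$ put
$$\rho(y):=\int\psi_{th^9}(y-b_1+t\Gamma x)\,d\mu.$$
By the hypothesis on $W$ and the Cauchy–Schwarz inequality,
$$\frac{|X|}2\le\mathbb E\int_{W_{G+t\Gamma}}\rho\le\big(\mathbb E\|\rho\|_2^2\big)^{1/2}\big(\mathbb E|W_{G+t\Gamma}|\big)^{1/2}.$$
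It is therefore enough to prove that $\mathbb E\|\rho\|_2^2\le66|X|$.

The vector $\Gamma(x-x')$ has law $\mathcal N(0,\|x-x'\|^2\mathrm{Id})$. Convolving Gaussian densities, we obtain
$$\mathbb E\|\rho\|_2^2=\frac1{\log(1/h)}\iint\int_{h^2}^h\psi_{td}(b_1-b_1')\,\frac{dt}t\,d\mu\,d\mu',\qquad d:=\big(\|x-x'\|^2+2h^{18}\big)^{1/2},\tag{3.2}$$
where primes refer to a second copy of $\mu$. Note that $h^9\le d\le3L$. Define
$$\Psi(v):=\frac1{\log(1/h)}\int_{h^{11}}^1\psi_s(v)\,\frac{ds}s.$$
This kernel does not depend on $x$ or $x'$, and its integral is $11$. By Young's inequality,
$$\iint\Psi(v-v')f(v)f(v')\,dv\,dv'\le11\|f\|_2^2.\tag{3.3}$$

a) *Pairs from the same $\mu_P$.* The substitution $s=td$ bounds the normalized inner integral in (3.2) by $\Psi(b_1-b_1')$. By (3.3), (a) and (b), these pairs contribute at most
$$11\sum_P\|f_P\|_2^2\le33\sum_P\|f_P\|_1=33|X|.$$

b) *Pairs from different $\mu_P$.* Let $\|w\|\le s/\sqrt n$ and $s':=s\sqrt{1+1/n}$. The inequality $\|v\|^2\le(1+1/n)\|v+w\|^2+(1+n)\|w\|^2$ gives
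$$\psi_s(v+w)\le(1+1/n)^{n/2}\exp\Big(\frac{n\|w\|^2}{2s^2}\Big)\psi_{s'}(v)\le3\psi_{s'}(v).$$
We use this with $v=b_0-b_0'$, $v+w=b_1-b_1'$ and $s=td$. It applies because, by (c), $\|w\|\le2\sqrt n\,h^6$ and $s\ge h^5/(8n)$, while $16n^2h\le1$. As $s'\in[h^{11},1]$, the normalized inner integral is at most $3\Psi(b_0-b_0')$. By (a) and (3.3), these pairs also contribute at most $33|X|$. □

The second lemma will move solutions away from the failure of strict complementarity. There are $2^k$ possible patterns of active constraints, but the loss of measure is bounded independently of $k$.

**LEMMA 3.2.** *Let $X\subset\mathbb R^n$ be a Borel set of finite measure, let $a_i^+,a_i^-\in\mathbb R^n$ for $i=1,\dots,k$, and let $s:X\to\{+,-\}^k$ be Borel. Then*
$$Y:=\Big\{b+\sum_{i=1}^ku_ia_i^{s_i(b)}:\ b\in X,\ u\in\{1,\dots,2k\}^k\Big\}$$
*satisfies $|Y|\ge|X|/3$.*

*Proof.* If $k=0$, then $Y=X$. Otherwise define $Y_j$ like $Y$, with the sum restricted to $i\le j$. Thus $Y_0=X$ and $Y_k=Y$.

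Fix $j$ and write $Y_{j-1}=Y^+\cup Y^-$, where $Y^\pm$ is generated by the points $b$ with $s_j(b)=\pm$. Then $Y^\pm+ua_j^\pm\subset Y_j$ for $u=1,\dots,2k$.

Let $Z^\pm:=Y^\pm\setminus Y_j$. For each sign, the $2k$ translates $Z^\pm+ua_j^\pm$ are disjoint. Indeed, $y+ua_j^\pm=y'+u'a_j^\pm$ with $y,y'\in Z^\pm$ and $u<u'$ would give $y=y'+(u'-u)a_j^\pm\in Y_j$. These translates lie in $Y_j$, so $|Z^\pm|\le|Y_j|/(2k)$.

It follows that $|Y_{j-1}|\le(1+1/k)|Y_j|$. We conclude with $(1+1/k)^k<3$. □

The last lemma is a crude form of the estimate in [15], adapted to a bordered matrix.

**LEMMA 3.3.** *Let $M$ be an $n\times n$ matrix and $R$ a matrix with $n$ columns. Assume $\|M\|,\|R\|\lesssim1$ and $\|\eta\|\lesssim\|R^T\eta\|$ for all $\eta$. For each fixed $t\in(0,1]$, with probability at least $3/4$, the Frobenius norm of $\Gamma$ is at most $3n$ and*
$$\left\|\begin{pmatrix}M+t\Gamma&R^T\\-R&0\end{pmatrix}^{-1}\right\|\lesssim\frac1t.$$

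*Proof.* By Markov's inequality the bound on $\Gamma$ fails with probability at most $1/9$.

Let the columns of $Z$ be an orthonormal basis of $\ker R$, and put $S:=Z^T(M+t\Gamma)Z$. The entries of $Z^T\Gamma Z$ are independent standard Gaussians. Hence a given column of $S$ is within $t/(8n)$ of the span of the others with probability at most $1/(8n)$. The norms of the rows of $S^{-1}$ are the reciprocals of these distances. So $\|S^{-1}\|\le8n^{3/2}/t$ with probability at least $7/8$.

Let $R^+$ be the pseudo-inverse of $R$; then $\|R^+\|\lesssim1$. The system $(M+t\Gamma)v+R^T\eta=y$, $Rv=y'$ is solved by
$$v=R^+y'+ZS^{-1}Z^T\big(y-(M+t\Gamma)R^+y'\big),\qquad \eta=(R^+)^T\big(y-(M+t\Gamma)v\big),$$
where the term containing $Z$ is absent if $\ker R=\{0\}$. The estimate follows. □

## 4. Neighbourhoods of the exceptional set

Call $\theta$ *$\kappa$-bad* if $\|\theta\|\le L^2$ and (2.1) has a solution with $x\in D$, but has no $\kappa$-regular solution with $\operatorname{dist}(x,D)\le1/(2L)$. For $B\subset\Theta$, let $B^r$ be the open $r$-neighbourhood of $B$. We show that the neighbourhoods of a set of bad parameters must grow at a definite rate.

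**PROPOSITION 4.1.** *There is an absolute constant $C_0\ge11$ such that, under (H1) and (H2), if $0<h\le L^{-C_0}$ and every element of $B$ is $h^{-8}$-bad, then*
$$\operatorname{vol}\big(B^{\sqrt h}\big)\ge\frac{529}{528}\operatorname{vol}\big(B^{h^{10}}\big).$$

*Proof.* The symbol $\lesssim$ is used finitely many times below, with exponents that do not depend on $h$ or $C_0$. We take $C_0$ so large that each estimate $u\lesssim h^a$ implies $u<h^{a-1/2}$, and that $16n\sqrt h\le1$ and $2L\sqrt h\le1$.

Put $W:=B^{\sqrt h}\setminus B^{h^{10}}$. Fix a matrix $G$ and let $E:=(B^{h^{10}})_G$. We shall prove that
$$\mathbb E\,|W_{G+t\Gamma}|\ge|E|/528.\tag{4.1}$$
Integrating (4.1) with respect to $G$ gives $\operatorname{vol}(W)\ge\operatorname{vol}(B^{h^{10}})/528$, which is the assertion.

a) *Approximate solutions.* Enumerate a countable dense subset of $B$, and choose for each of its elements a solution with $x\in D$. To $b_0\in E$ we attach the solution $(x_0,\lambda_0)$ of the first element at distance less than $h^{10}$ from $(G,b_0)$, together with its active set $A$. These labels are Borel functions of $b_0$ with countably many values. By (H1) and (H2),
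$$x_0\in D\cap K,\qquad\|\lambda_0\|\lesssim1,\qquad\|\Phi_{(G,b_0),A}(x_0,\lambda_0)\|\lesssim h^{10}.\tag{4.2}$$

b) *Separation into cells.* Tile the $x$-space by cubes $P$ of side $h^3$, and the $b$-space by cubes $Q$ of side $h^6$. Call $(x_0,b_0)$ *central* if each of its $2n$ coordinates is at distance at least $1/(8n)$ times the relevant side from the grid.

If both grids are translated uniformly at random, a given pair fails to be central with probability at most $2n\cdot2/(8n)=1/2$. We may therefore fix the grids so that
$$X:=\{b_0\in E:\ (x_0,b_0)\text{ is central}\}$$
satisfies $|X|\ge|E|/2$. Let $X_{P,Q}$ be the set of $b_0\in X\cap Q$ with $x_0\in P$.

c) *Restoring strict complementarity.* Fix a set $X_{P,Q}$ of positive measure and one of its points, with label $(x_*,\lambda_*)$. Let $A_*:=\{i:|g_i(x_*)|\le1/L\}$.

For every $b_0\in X_{P,Q}$ we have $\|x_0-x_*\|\lesssim h^3$, so $J\subset A\subset A_*$. Subtracting the first blocks of (4.2) at the two points gives $\|g'(x_*)^T(\lambda_0-\lambda_*)\|\lesssim h^3$. Both multipliers are supported in $A_*$, so (H2) yields
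$$\|x_0-x_*\|+\|\lambda_0-\lambda_*\|\lesssim h^3.\tag{4.3}$$

By (H2) again, for $i\in A_*\cap I$ there is a vector $v_i$ with $\|v_i\|\le L$ such that $g_i'(x_*)v_i=-1$ and $g_j'(x_*)v_i=0$ for $j\in A_*\setminus\{i\}$. We apply Lemma 3.2 to $X_{P,Q}$, with index set $A_*\cap I$ and
$$a_i^+:=-h^7\nabla g_i(x_*),\qquad a_i^-:=-h^7\big(H(x_*,\lambda_*)+G\big)v_i.$$
The sign $s_i(b_0)$ is $+$ if $i\in A$, and $-$ otherwise. We obtain a set $Y_{P,Q}$ with
$$|Y_{P,Q}|\ge|X_{P,Q}|/3.\tag{4.4}$$

Let $b_1\in Y_{P,Q}$ be generated by $b_0$ and $u$, and let $(x_0,\lambda_0,A)$ be the label of $b_0$. Define
$$x_1:=x_0+h^7\sum_{i\in A_*\setminus A}u_iv_i,\qquad \lambda_{1,i}:=\lambda_{0,i}+h^7u_i\quad(i\in A\cap I),$$
and leave the other multipliers unchanged. Since $1\le u_i\le2m$, the displacements of $x$, $\lambda$ and $b$ are all $\lesssim h^7$. By construction,
$$\big(H(x_*,\lambda_*)+G\big)(x_1-x_0)+g'(x_*)^T(\lambda_1-\lambda_0)+b_1-b_0=0,\qquad g_A'(x_*)(x_1-x_0)=0.$$
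By (4.3), replacing derivatives along this displacement by their values at $(x_*,\lambda_*)$ causes an error $\lesssim h^3h^7$. Together with (4.2), this gives
$$\|\Phi_{(G,b_1),A}(x_1,\lambda_1)\|\lesssim h^{10},\qquad\lambda_{1,i}\ge h^7\ \ (i\in A\cap I),\qquad g_i(x_1)\le-h^7/2\ \ (i\notin A).\tag{4.5}$$
For the last inequality we use $g_i(x_0)\le0$ and $g_i'(x_*)(x_1-x_0)=-h^7u_i$ if $i\in A_*\setminus A$, and $g_i(x_*)<-1/L$ if $i\notin A_*$.

As $(x_0,b_0)$ is central, $b_1$ lies in $Q$, and $x_1$ lies in $P$ at distance at least $h^3/(16n)$ from its boundary. A point $b_1$ may have several representations. There are countably many pairs consisting of a label and a vector $u$, so taking the first admissible pair makes $(x_1,\lambda_1,A)$ a Borel function of $b_1$.

Take the product of Lebesgue measure on $X_{P,Q}$ with the uniform probability on $Y_{P,Q}$. Let $\mu_{P,Q}$ be its image under $(b_0,b_1)\mapsto(b_0,b_1,x_1(b_1))$, and put $\mu_P:=\sum_Q\mu_{P,Q}$. Condition (a) of Lemma 3.1 holds by construction. Condition (b) follows from (4.4), since the sets $Y_{P,Q}\subset Q$ are disjoint for fixed $P$. Condition (c) holds because $b_0$ and $b_1$ lie in the same cube $Q$, and because of the distance from $x_1$ to the boundary of $P$.

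d) *The random step reaches $W$.* Fix $b_1\in Y_{P,Q}$ with its label, and let $\theta':=T_{x_1}(G,b_1)$. Lemma 3.3 applies to $M=H(x_1,\lambda_1)+G$ and $R=g_A'(x_1)$, by (H2) at $x_*$ and $\|x_1-x_*\|\lesssim h^3$. Also $\|\xi\|\le2\sqrt n$ with probability at least $3/4$. With probability at least $1/2$, both this bound and the conclusions of Lemma 3.3 hold. We work on that event.

First, $\operatorname{dist}(\theta',B)\lesssim h$, so $\theta'\in B^{\sqrt h}$.

Next, let $\theta''$ be any parameter with $\|\theta''-\theta'\|<h^{10}$. Write $\Phi:=\Phi_{\theta'',A}$ and $z_1:=(x_1,\lambda_1)$. From (3.1), (4.5), Lemma 3.3 and $h^2\le t\le h$ we get
$$\alpha:=\|\Phi(z_1)\|\lesssim h^{10},\qquad\beta:=\|\Phi'(z_1)^{-1}\|\lesssim h^{-2}.$$
Near $z_1$, the derivative $\Phi'$ has a Lipschitz constant $\Lambda\lesssim1$, so $4\alpha\beta^2\Lambda\le1$. Hence $z\mapsto z-\Phi'(z_1)^{-1}\Phi(z)$ maps the closed ball of radius $2\alpha\beta\lesssim h^8$ about $z_1$ into itself, and is a contraction with ratio $1/2$.

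Its fixed point $(x,\lambda)$ is a zero of $\Phi$, with $\|\Phi'(x,\lambda)^{-1}\|\le2\beta$ and $\|\lambda\|\lesssim1$. By (4.5), $\lambda_i\ge h^7/4$ for $i\in A\cap I$ and $g_i(x)\le-h^7/4$ for $i\notin A$. So it is an $h^{-8}$-regular solution for $\theta''$, and $\operatorname{dist}(x,D)\lesssim h^7$. Therefore $\theta''\notin B$.

This shows that $\theta'\notin B^{h^{10}}$, so $\theta'\in W$. Lemma 3.1 now gives $\mathbb E|W_{G+t\Gamma}|\ge|X|/264$, and (4.1) follows. □

**Proof of Theorem 2.1.** The hypotheses remain true when $L$ is increased, and $\max(L,1/p)\le L^{1/p}$. So, at the cost of increasing $C$, we may assume $L\ge1/p$.

Put $q:=529/528$ and
$$\nu:=\Big\lceil\frac{\log(8/p)}{\log q}\Big\rceil,\qquad r_j:=L^{-C_020^j}\quad(0\le j\le\nu).$$
Since $p\le1/2$, we have $C_020^\nu\le p^{-C}$ for an absolute constant $C$. It is therefore enough to prove the theorem with $\kappa=1/r_\nu$.

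Let $\mathcal B$ be the set of $\kappa$-bad parameters. It is a Borel set. Indeed, (H2) bounds the multipliers locally in $\theta$, so solvability in $D$ is a closed condition, and so is the existence of a $\kappa$-regular solution within $1/(2L)$ of $D$. By Markov's inequality,
$$\mathbb P(\|\theta\|>L^2)\le(n^2+n)/L^4\le p/2.$$
It remains to show that $\mathbb P(\theta\in\mathcal B)\le p/2$.

Let $\mathcal Q\subset\Theta$ be a cube of side at least $L^{-8}$, and put $B:=\mathcal B\cap\mathcal Q$. For $j<\nu$ we apply Proposition 4.1 with $h=r_j^2$. This is allowed because $h^{-8}\le1/r_{j+1}\le\kappa$. As $\sqrt h=r_j$ and $h^{10}=r_{j+1}$, we obtain
$$\operatorname{vol}(B)\le\operatorname{vol}(B^{r_\nu})\le q^{-\nu}\operatorname{vol}(B^{r_0})\le q^{-\nu}(1+2L^{-3})^{n^2+n}\operatorname{vol}(\mathcal Q)\le\frac p4\operatorname{vol}(\mathcal Q).\tag{4.6}$$

For uniform noise, take $\mathcal Q=[0,\sigma]^{n^2+n}$.

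For Gaussian noise, tile $\Theta$ by cubes of side $L^{-8}$. Their diameter is at most $2L^{-7}$. On a cube meeting $\{\|\theta\|\le L^2\}$, the gradient of the logarithm of the density has norm at most $2L^4$, so the density varies by a factor less than $2$. Then (4.6) gives
$$\mathbb P(\theta\in\mathcal B\cap\mathcal Q)\le\frac p2\,\mathbb P(\theta\in\mathcal Q).$$
Summing over the cubes ends the proof. □

## 5. Application to compact variational inequalities and games

When solvability is guaranteed, the first alternative in Theorem 2.1 disappears. Consider the problem of finding $x\in K$ such that
$$\langle F(x)+Gx+b,\ y-x\rangle\ge0\qquad\text{for all }y\in K.\tag{5.1}$$

**THEOREM 5.1.** *Let $K$ be nonempty, compact and convex, and assume (H1)–(H3) with $D=K$. Let $p\in(0,1/2]$ and define $\kappa$ by (2.2). With probability at least $1-p$, problem (5.1) has a solution which, with its multiplier, is $\kappa$-regular. Algorithm 1 converges quadratically to this pair from every point within distance $\kappa^{-4}$.*

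*Proof.* A variational inequality with a continuous operator on a nonempty compact convex subset of $\mathbb R^n$ has a solution (Hartman and Stampacchia [11]). By (H2), $x$ solves (5.1) iff it solves (2.1) with some multiplier. Apply Theorem 2.1 and Proposition 2.1. □

**REMARK 5.1.** For the unit ball, the cube and products of simplices, with their usual descriptions, the requirements on $g$ in (H1) and (H2) hold with $L=O(n)$. For the ball the gradient does not vanish near the sphere, and for the cube the nearly active gradients are orthonormal. In each simplex some coordinate is at least $1/n$. The corresponding component of $g_A'(x)^T\eta$ determines the coefficient of the equality constraint, and the other coefficients are then obtained by subtraction. On these sets, Theorem 5.1 requires of the problem only bounds on $F$, on $F'$ and on the Lipschitz constant of $F'$.

Finally consider a game with $n$ players. Player $i$ chooses $x_i\in[0,1]$ and minimizes a cost $c_i(x)$ that is convex in $x_i$. We perturb the costs to
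$$c_i(x)+x_i\Big(b_i+\tfrac12G_{ii}x_i+\sum_{j\ne i}G_{ij}x_j\Big),\tag{5.2}$$
with independent coefficients uniform on $[0,\sigma]$.

**COROLLARY 5.1.** *Assume that $F:=(\partial c_i/\partial x_i)_{i\le n}$ satisfies (H1) with $D=K=[0,1]^n$, and that $1/L\le\sigma\le1$. Let $p\in(0,1/2]$ and define $\kappa$ by (2.2). With probability at least $1-p$, the game (5.2) has a Nash equilibrium which, with its multipliers, is a $\kappa$-regular solution of (2.1).*

*Proof.* Since $G_{ii}\ge0$, each perturbed cost is convex in the variable of its player. The equilibria are therefore the solutions of (5.1) on the cube, and Theorem 5.1 applies. □

**REMARK 5.2.** In Theorems 2.2 and 5.1 and in Corollary 5.1, rounding the regular solution to $O(p^{-C}\log L)$ binary digits per coordinate gives an admissible starting point. From there, $O(\log\log(1/\epsilon))$ Newton steps reach accuracy $\epsilon$. For fixed $p$, and with $L$ polynomial in $n$, a number of digits logarithmic in the dimension is thus enough to start quadratic convergence.
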